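# Learning Scrambled Hierarchies: When Is Read-Once as Hard as Read-Many

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ordered read-once branching program can be learned in polynomial time from examples and queries when its variable order is given. We settle the question of whether the order can be dispensed with. Already at width 11, learning without the order is equivalent to learning arbitrary Boolean formulas. It is therefore impossible under standard cryptographic assumptions, whatever hypotheses the learner may use. We also study compositional functions of $d$ variables on a binary tree whose wiring is hidden. We define the *rigidity* $\rho$ of such a function and show that time $d^{2\rho+O(1)}$ suffices to learn it, while under the same assumptions no exponent below $\rho-1$ does. Trees whose wires carry two letters are learnable, and trees whose wires carry three are not. The hard functions are explicit scalable, shift-invariant operators in which only the permutation of the inputs is secret.

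## 1 Introduction

Two questions arise about a function built from bivariate constituents on a binary tree. One is whether it has a compact representation. Mhaskar, Liao and Poggio (2016) showed that it does: a network with the same tree can approximate the function node by node, and the errors propagate in a controlled way. The other is whether a learner who is not told the tree can find a compact representation of any kind.

The second question has a classical counterpart. An ordered read-once branching program, or OBDD, is a compositional function whose tree is a chain. Gavaldà and Guijarro (1995) learned OBDDs with queries when the variable order is supplied. To our knowledge it has remained open whether OBDDs, or read-once branching programs in general, can be learned in polynomial time without it. We answer this question and its analogue for the binary tree model. The paper has three parts.

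- When the wiring is known, node-by-node approximation becomes an algorithm. Compositional functions with Lipschitz constituents are learnable with queries under every input distribution (Theorem 1).

- When the wiring is hidden, the cost is governed by one parameter, the rigidity. We give an algorithm and a lower bound whose exponents agree up to a factor of two and an additive constant (Theorems 2 and 3).

- Why should hidden wiring defeat queries? The lowest layers of a hierarchy can check that secret blocks of inputs agree. A learner who cannot find a block must treat many variables as one, and the function then behaves as if it read that variable many times. This settles the problem for branching programs (Theorem 4) and extends to smooth constituents (Theorem 5).

## 2 Previous work

When the structure is given, query learning goes back to Angluin (1987) for automata and Sakakibara (1990) for tree automata. Gavaldà and Guijarro (1995), Beimel et al. (2000) and Nakamura (2023) treat OBDDs and their generalizations with a given order. Without the structure, the known positive results concern special cases. These include Boolean read-once formulas (Angluin, Hellerstein and Karpinski, 1993; Bshouty, Hancock and Hellerstein, 1995), programs in which each variable labels a single node (Raghavan and Wilkins, 1993), and programs of width two (Bshouty, Tamon and Wilson, 1998).

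Earlier negative results restrict the output or the access. Gavaldà and Guijarro show that the order is needed if the output must be a minimum OBDD, unless P = NP. Bhargava et al. (2024) prove NP-hardness of finding the best order for algebraic programs. Neither result excludes a learner with other hypotheses. Furman et al. (2026) give a statistical-query lower bound for tree tensor networks, in a model where the learner cannot choose its inputs.

Closest to this paper is the work of Angluin and Kharitonov (1995). Replacing the occurrences of a variable by distinct copies shows that the read-once restriction does not help a learner without queries (Kearns et al., 1987). Queries break that reduction, since they can give the copies different values. Angluin and Kharitonov repair it by reading the copies again to check their consistency, and obtain hardness for read-thrice formulas and intersections of automata. We use their hardness theorems and the device of copies. The new step is to enforce consistency within a single read.

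## 3 Compositional functions and their wiring

We write $+1$ for true and $-1$ for false.

**Definition 1.** A *compositional function* $f:\{\pm1\}^d\to\{\pm1\}$ over a finite alphabet $\Sigma$ is specified by:

- a rooted binary tree with $d$ leaves, and a bijection between leaves and variables, which together form the *wiring*;
- a map $\{\pm1\}\to\Sigma$ at each leaf, and a constituent $h_v:\Sigma^2\to\Sigma$ at each internal node;
- an output map $\Sigma\to\{\pm1\}$, applied at the root.

We write $S_v$ for the set of variables below a node $v$, and $g_v$ for the function computed there. The class with $|\Sigma|=q$ is denoted by $\mathcal T_q$.

An OBDD of width $w$ reads its variables once each, in a fixed order, and updates one of $w$ states after each read. The update may depend on the step, and a rejecting sink counts as a state. We call this class $\mathcal B_w$. For $w\ge2$ it is contained in $\mathcal T_w$.

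A *subcube* $Q$ is obtained by fixing some variables. The others are *free*, and their number is the dimension of $Q$. A *facet* of $Q$ is obtained by fixing one more variable.

**Definition 2.** A function $g$ is *rigid* on $Q$ if $g(Q')\ne g(Q)$ for every facet $Q'$ of $Q$. The *rigidity* of a compositional representation is the largest dimension of a subcube of $\{\pm1\}^{S_v}$ on which $g_v$ is rigid, over all nodes $v$.

Our main example uses the alphabet $\{-1,0,1\}$, where $0$ signals failure, and two constituents:

$$
E(u,v)=\begin{cases}u&\text{if }u=v,\\0&\text{otherwise,}\end{cases}
\qquad
N(u,v)=\begin{cases}-\min(u,v)&\text{if }uv\ne0,\\0&\text{otherwise.}\end{cases}
$$

On nonzero arguments $N$ is the NAND gate. Let $s\ge2$, and divide $d=2^Ls$ input slots into $2^L$ *blocks* of size $s$. Apply a balanced tree of $E$ nodes to each block, and a complete tree of $N$ nodes of depth $L$ to the results. Call this operator $K_{s,L}$. It returns $0$ unless every block is constant.

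If $s$ is a power of two, the whole tree is complete and each layer consists of identical nodes. Thus $K_{s,L}$ has the scalable, shift-invariant form described by Mhaskar, Liao and Poggio. A *scrambling* of $K_{s,L}$ is obtained by permuting its inputs. Reading the output $0$ as $-1$ makes every scrambling a member of $\mathcal T_3$.

## 4 Main results

The learner receives the size parameters of the target $f$ and examples $(x,f(x))$, with $x$ drawn from an arbitrary distribution $\mu$. It may also query $f$ at any point. A class is *learnable* if some algorithm, in time polynomial in the size parameters and $1/\epsilon$, outputs with probability at least $3/4$ a circuit $\hat f$ with $\mu(\hat f\ne f)\le\epsilon$. Any positive constant can replace $3/4$, by repetition and testing on fresh examples. Exact learning with membership and equivalence queries implies learnability in this sense (Angluin, 1988), so our negative results apply to that model too.

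Some assumption is needed for a lower bound, since all the finite classes here are learnable if P = NP. We use the following one.

> **(H)** Boolean formulas are not learnable.

Angluin and Kharitonov (1995) prove (H) from the intractability of any one of three problems: inverting RSA, deciding quadratic residuosity, and factoring Blum integers. Our reductions are unconditional.

### 4.1 Known wiring

We begin with real constituents. The algorithm is a version of Angluin's (1987) with a tolerance, and its size is controlled by the propagation of errors through the tree.

**Theorem 1.** *Let $f$ be computed on a known complete binary tree with known wiring. Let its unknown constituents map $[-1,1]^2$ to $[-1,1]$ and be $B$-Lipschitz in each argument, where $B\ge1$. For every distribution $\mu$ on $[-1,1]^d$ one can find, with probability at least $3/4$, a function $\hat f$ with $\mu(|f-\hat f|>\epsilon)\le\epsilon$. The number of examples, queries and arithmetic operations is polynomial in $d^{1+\log_2B}/\epsilon$.*

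*Proof.* Put $\eta=\epsilon/(2d)$, $\Lambda=B^{\log_2d}$ and $k=\lceil2\Lambda/\eta\rceil+1$. If $a,a'$ are assignments to $S_v$ and $c$ is an assignment to the other variables, then

$$|f(a,c)-f(a',c)|\le\Lambda\,|g_v(a)-g_v(a')|.\tag{1}$$

At a leaf, let $R_v$ consist of $k$ equally spaced points from $-1$ to $1$. At an internal node keep a set $R_v$ of assignments to $S_v$ and a set $C_v$ of contexts $c$, both initially empty. Write $a\approx a'$ if $|f(a,c)-f(a',c)|\le\eta$ for all $c\in C_v$.

Build tables from the bottom up. At a node $v$ with children $v_1,v_2$, choose for each $(a,b)\in R_{v_1}\times R_{v_2}$ an element $T_v(a,b)\in R_v$ with $T_v(a,b)\approx(a,b)$. If there is none, add $(a,b)$ to $R_v$ and choose it. The sets $C_v$ will only grow. By (1), distinct elements of $R_v$ therefore have values of $g_v$ more than $\eta/\Lambda$ apart, so $|R_v|\le k$.

The hypothesis rounds each input to its grid, applies the tables, and returns the stored value of $f$ at the root's representative.

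Suppose $|f(x)-\hat f(x)|>\epsilon$. Perform the roundings and table replacements on $x$ one node at a time, querying $f$ after each. There are $2d-1$ replacements, so one of them changes $f$ by more than $\eta$. By (1) it is not a rounding. It thus replaces some $(a,b)$ by $T_v(a,b)$ in a context $c$. Add $c$ to $C_v$ and rebuild the tables. This entry can never be chosen again, so there are at most $dk^3$ rebuildings.

Test each hypothesis on $\lceil\epsilon^{-1}\ln(4dk^3+4)\rceil$ fresh examples, and stop when none has error above $\epsilon$. By a union bound over the at most $dk^3+1$ hypotheses, a bad one is accepted with probability at most $1/4$. $\square$

### 4.2 Hidden wiring

From now on the learner is not told the wiring. The next algorithm never tries to find it. It removes variables one at a time by local rewriting, in the spirit of graph reduction (Arnborg et al., 1993).

**Theorem 2.** *Let $\rho\ge1$. Compositional functions of rigidity at most $\rho$, over any finite alphabet and with unknown wiring, can be learned under every distribution in time $2^{O(\rho)}d^{2\rho+O(1)}/\epsilon$.*

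*Proof.* Draw examples $x^1,\dots,x^m$. We maintain a subcube $Q$ and points $y^j\in Q$ with $f(y^j)=f(x^j)$. Initially $Q$ is the whole cube and $y^j=x^j$.

A *move* consists of a set $S$ of at most $2\rho$ free variables, a variable $i\in S$, a sign $\sigma$, and a map $\phi:\{\pm1\}^S\to\{\pm1\}^S$ all of whose values have $i$th coordinate $\sigma$. It acts on a point $y$ by replacing $y_S$ with $\phi(y_S)$, and so sends $Q$ into its facet $x_i=\sigma$. A move is *admissible* if it preserves $f(y^j)$ for every $j$.

An admissible move exists whenever $\dim Q>\rho$. Take a lowest node $v$ of the hidden tree with more than $\rho$ free variables below it, and let $S$ be the set of those variables. The node is not a leaf, so $|S|\le2\rho$. Since $|S|>\rho$, the function $g_v$ is not rigid on the corresponding subcube, and some facet $x_i=\sigma$ attains all its values. Choose $\phi$ to preserve $g_v$. This move preserves $f$ on all of $Q$.

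We find an admissible move by trying every triple $(S,i,\sigma)$. Query the $2^{|S|}$ modifications of each $y^j$ on $S$. The values $\phi(a)$ can then be chosen separately, because $\phi(a)$ affects only the points with $y^j_S=a$. Apply any admissible move, replace $Q$ by the facet, and repeat. The move found need not come from a true subtree. This does no harm, since the existence argument holds for every subcube.

When $\dim Q\le\rho$, tabulate $f$ on $Q$. The hypothesis applies the moves in order and then consults this table. It agrees with all the examples.

The hypothesis is described by $b=2^{O(\rho)}d\log(2d)$ bits. The probability that some such description has error above $\epsilon$ and agrees with all the examples is at most $2^be^{-\epsilon m}$. Hence $m=O(b/\epsilon)$ suffices (Blumer et al., 1987). There are at most $d$ searches, each taking time $2^{O(\rho)}d^{2\rho+O(1)}m$. $\square$

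**Proposition 1.**
*(a) Every member of $\mathcal T_2$ has rigidity at most $1$.*
*(b) An OBDD of width $w\ge2$ whose updates are permutations of the states has rigidity at most $w-1$.*
*(c) The operator $K_{s,L}$ has rigidity $s$.*

*Proof.* (a) If a function takes two values on $Q$, it takes both on some edge. When $\dim Q\ge2$, that edge lies in a facet. A constant function is not rigid on any subcube of positive dimension.

(b) On a given subcube, the number of reachable states never decreases from one step to the next. It therefore increases at most $w-1$ times. If it does not increase at a free variable, fixing that variable loses no reachable state.

(c) The equality test is rigid on the cube of a whole block, so the rigidity is at least $s$. Conversely, let $g_v$ be rigid on $Q$, with $v$ above the blocks and $\dim Q\ge2$. Every facet has a free variable, which can be set to disagree with another member of its block. So every facet attains $0$.

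For each free variable, one of its two facets must then miss $+1$ and the other must miss $-1$, and both values are attained on $Q$. Consequently $g_v$ is nonzero at exactly two points $u,u'$ of $Q$, which differ in every free variable. If the free variables met two blocks, copying $u'$ on one of these blocks and $u$ elsewhere would give a third point with $g_v\ne0$. Hence $\dim Q\le s$. $\square$

Part (a) recovers, with a different form of hypothesis, the known learnability of Boolean read-once formulas. Part (b) gives learnability of permutation OBDDs of any fixed width in unknown order.

Must the exponent in Theorem 2 grow with $\rho$? The following converse shows that it must, even when the constituents and the shape of the tree are known.

**Theorem 3.** *Fix $s\ge2$ and $\gamma>0$. Suppose that the scramblings of $K_{s,L}$, for $L=1,2,\dots$, can be learned in time $d^{\,s-1-\gamma}\,\mathrm{poly}(1/\epsilon)$. Then Boolean formulas are learnable. This holds even if queries return the three-valued output.*

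The proof uses two lemmas. For the first, let $d=pts$, and fix a partition of the variables into *groups* $V_1,\dots,V_p$ of size $ts$. For $y\in\{\pm1\}^p$, let $\iota(y)$ be the point equal to $y_k$ throughout $V_k$.

**Lemma 1.** *Let $F$ be a function of $d$ slots, divided into blocks of size $s$. Let each label $k\in\{1,\dots,p\}$ be carried by exactly $t$ blocks. Suppose that:*

- *$F$ has a fixed value $\bot$ whenever some block is not constant;*
- *$F$ has the value $M(y)$ when, for each $k$, all blocks labelled $k$ are filled with $y_k$.*

*Wire each $V_k$ to the slots labelled $k$ by a uniformly random bijection, and call the result $F_\pi$. Put*

$$
\Phi(x)=\begin{cases}M(y)&\text{if }x=\iota(y),\\ \bot&\text{if }x\text{ is not constant on some group.}\end{cases}
$$

*Consider an algorithm that makes at most $T$ queries and whose other inputs are independent of $\pi$. Except with probability at most $Tt^{1-s}$, it has the same run with oracle $F_\pi$ as with oracle $\Phi$.*

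*Proof.* The oracles always agree on the points $\iota(y)$. Fix any other point $x$, and a group on which it is not constant. The plus signs of this group land in a uniformly random set of its $ts$ slots, of the given size. Its blocks can all be constant only if that size is $js$, with $0<j<t$. In that case the probability is

$$\binom tj\Big/\binom{ts}{js}\le\binom tj^{1-s}\le t^{1-s}.$$

The first inequality holds because choosing $j$ slots in each of $s$ rows of length $t$ gives $\binom tj^s$ distinct sets of size $js$. Thus $F_\pi(x)\ne\Phi(x)$ with probability at most $t^{1-s}$.

Now run the algorithm with $\Phi$. Its queries are independent of $\pi$. By a union bound, $F_\pi$ agrees with $\Phi$ on all of them except with probability $Tt^{1-s}$. When it does, the two runs coincide step by step. $\square$

The groups may be public in this lemma. Only their division into blocks is secret. The second lemma is a normal form that makes all groups the same size. It is proved in the Appendix.

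**Lemma 2.** *Let $n$ be a power of two. There is $L_0=O(\log(2nS))$, depending only on $n$ and $S$, with the following property. For every formula $\varphi(z_1,\dots,z_n)$ of size at most $S$ there is a Boolean function $M$ of $2n$ variables such that:*

1. *$M(z,-z)=\varphi(z)$;*
2. *any value of $M$ can be computed in polynomial time with at most one query to $\varphi$;*
3. *for each even $L\ge L_0$, the function $M$ is computed by a complete NAND tree of depth $L$ in which each variable labels exactly $2^L/(2n)$ leaves.*

*Proof of Theorem 3.* Suppose we must learn a formula $\varphi$ of size at most $S$ under a distribution $\mu$. Add unused variables so that their number $n$ is a power of two. Put $p=2n$ and $t=2^L/p$, where the even number $L\ge L_0$ is chosen below.

Label the blocks of $K_{s,L}$ as in Lemma 2. Lemma 1 then applies with $F=K_{s,L}$ and $\bot=0$, and every $F_\pi$ is a scrambling of $K_{s,L}$. The labelling is used only in the analysis.

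Run the assumed learner with $d=pts$, stopping it at its time bound $T=d^{s-1-\gamma}P(1/\epsilon)$, where $P$ is a polynomial. Turn each example $(z,\varphi(z))$ into $(\iota(z,-z),\varphi(z))$. These are correct examples for every $F_\pi$, and their distribution does not depend on $\pi$. Answer the queries by $\Phi$, using property 2. We have

$$Tt^{1-s}\le(ps)^s\,t^{-\gamma}P(1/\epsilon).$$

Choose the least admissible $L$ for which the right side is at most $1/12$. Then $d$ and $T$ are polynomial in $n$, $S$ and $1/\epsilon$.

With oracle $F_\pi$ the learner succeeds with probability at least $3/4$, for each $\pi$. By Lemma 1, with probability at least $2/3$ the simulated run returns a hypothesis $\hat f$ for which $z\mapsto\hat f(\iota(z,-z))$ has error at most $\epsilon$ under $\mu$. $\square$

**Corollary 1.** *The class $\mathcal T_2$ is learnable. For each fixed $q\ge3$, the class $\mathcal T_q$ is learnable if and only if Boolean formulas are.*

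*Proof.* The first statement follows from Theorem 2 and Proposition 1(a). If $\mathcal T_q$ is learnable in time $d^c\,\mathrm{poly}(1/\epsilon)$, apply Theorem 3 with $s>c+1$. Conversely, members of $\mathcal T_q$ have formulas of polynomial size, as recalled in the Appendix. $\square$

### 4.3 VC bounds

There are at most $4^d\,d!\,q^{2d}\,q^{q^2d}\,2^q$ representations in Definition 1. The VC-dimension of $\mathcal T_q$ is therefore $O(d\log d+dq^2\log q)$, and hiding the wiring contributes only the first term. So $O(d\log d/\epsilon)$ examples determine a good hypothesis for $\mathcal T_3$. The obstacle in Corollary 1 is entirely computational.

## 5 Hidden blocks in other read-once computations

Lemma 1 asks little of the device that computes $F$. The device must be able to test a block for constancy while reading it, and to remember a failure. A chain can do both.

**Theorem 4.** *Suppose that the variable order is not given.*

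*(a) For each fixed $w\ge11$, the class $\mathcal B_w$ is learnable if and only if Boolean formulas are.*

*(b) If $\mathcal B_4$ is learnable, then so are CNF formulas.*

*(c) OBDDs are learnable in time polynomial in their size if and only if unrestricted branching programs are. The same holds for general read-once branching programs.*

*Proof.* Consider an oblivious program of width $u$ and length at most $\ell$ that computes $M(z_1,\dots,z_n)$. It may read a variable many times. For any $t\ge\ell$, append steps that leave the state unchanged until every variable is read exactly $t$ times.

Replace each step that reads $z_k$ by a block of $s$ new slots, labelled $k$. At the first slot, make the original update and remember the bit read. At each later slot of the block, go to a rejecting sink if the bit differs. The result $F$ is an OBDD of width $2u+1$. It satisfies the hypotheses of Lemma 1 with $p=n$ and $\bot=-1$, and each $F_\pi$ is an OBDD of the same width.

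Suppose that a learner for such OBDDs runs in time $T=d^cP(u,1/\epsilon)$, with $P$ a polynomial. Fix an integer $s\ge c+2$. Since $d=nts$,

$$Tt^{1-s}\le(ns)^cP(u,1/\epsilon)/t.$$

This is at most $1/12$ for a polynomially large $t\ge\ell$. Give the learner the examples $(\iota(z),M(z))$, answer its queries by $\Phi$, and stop it at time $T$. The simulation needs only the size parameters and access to $M$. By Lemma 1 it learns $M$ with probability at least $2/3$.

For (a), every formula has an oblivious program of width $5$ and polynomial length (Barrington, 1989), which gives width $2\cdot5+1=11$. The converse follows from $\mathcal B_w\subseteq\mathcal T_w$ and Corollary 1.

For (c), a branching program with $S$ nodes has an oblivious version of width $S$ and length $nS$. One cycles through the variables $S$ times and lets each node wait for its own variable. The converses hold by inclusion.

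For (b), use one block for each occurrence of a literal, taking the clauses in turn. Inside such a block four states suffice:

1. the input has been rejected;
2. the bits read so far make the literal true;
3. they make it false, and the clause is already satisfied;
4. they make it false, and the clause is not yet satisfied.

Reject when a block is not constant, or when a clause ends unsatisfied. Append blocks that are only tested for constancy until each variable labels exactly $t$ blocks. The simulation above now applies at width $4$. $\square$

Under (H), then, OBDDs and read-once branching programs are not learnable, even at constant width. Part (b) lowers the width under a different assumption. If one-way functions secure against polynomial-size circuits exist, queries do not help to learn CNF (Angluin and Kharitonov, 1995). In that case a learner for $\mathcal B_4$ would learn CNF from examples alone.

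The same mechanism works for real constituents. Let $A(u,v)$ be either $\min(|u|,|v|)$ or $|uv|^{r+1}$, for a fixed integer $r\ge1$. In $K_{s,L}$, with $s$ a power of two, replace each $G\in\{E,N\}$ by

$$\tilde G(u,v)=G(\operatorname{sgn}u,\operatorname{sgn}v)\,A(u,v),\qquad u,v\in[-1,1].$$

Call the result $\tilde K_{s,L}$. With the first choice of $A$ the constituents are $1$-Lipschitz. With the second they are $C^r$, with norms depending only on $r$. In both cases Theorem 1 learns every scrambling once the permutation is revealed, with an exponent independent of $s$.

**Theorem 5.** *Assume (H). For every $c$ there is a power of two $s$ such that the scramblings of $\tilde K_{s,L}$ cannot be learned, in the sense of Theorem 1, in time $d^c\,\mathrm{poly}(1/\epsilon)$. This holds even with exact queries at arbitrary rational points of $[-1,1]^d$.*

*Proof.* Induction on the height of a node gives

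$$\tilde K_{s,L}(x)=K_{s,L}(\operatorname{sgn}x)\,a(x),$$

where the two choices of $A$ give, respectively,

$$a(x)=\min_i|x_i|\qquad\text{and}\qquad a(x)=\prod_i|x_i|^{(r+1)^{\log_2d}}.$$

The factor $a$ is symmetric, so it does not depend on the scrambling. It can be computed exactly in polynomial time. A real query has answer $0$ if some coordinate is $0$, and otherwise reduces to one query at $\operatorname{sgn}x$.

On $\{\pm1\}^d$ the two operators agree. For $\epsilon<1/2$, rounding the real hypothesis therefore gives a learner for the scramblings of $K_{s,L}$ that runs in polynomial time and makes at most $d^c\,\mathrm{poly}(1/\epsilon)$ queries. The proof of Theorem 3 uses the exponent $s-1-\gamma$ only to bound the number of queries. Any $s>c+1$ thus contradicts (H). $\square$

## 6 Discussion

A compositional target always has a small network with the same tree. Theorems 1 and 5 show that knowing the tree matters for computation as well. With the wiring, queries find a good approximation in polynomial time. Without it, under (H), no efficient procedure finds one, whatever architecture it uses, even if it knows every constituent.

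Rigidity also explains why the classical results on read-once formulas stop where they do. A wire with two letters cannot report both the common value of a block and a failure of agreement. A wire with three letters can.

Three questions remain open.

- The hard distributions have strongly correlated inputs, so our lower bounds say nothing about the uniform distribution.
- Width $2$ is learnable and width $4$ is as hard as CNF, but we do not know the status of width $3$.
- Under (H), the best exponent at rigidity $\rho$ lies between $\rho-1$ and $2\rho+O(1)$, and we have not determined it.

## References

- Angluin, D. (1987). Learning regular sets from queries and counterexamples. *Information and Computation* 75.
- Angluin, D. (1988). Queries and concept learning. *Machine Learning* 2.
- Angluin, D., Hellerstein, L., and Karpinski, M. (1993). Learning read-once formulas with queries. *J. ACM* 40.
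- Angluin, D. and Kharitonov, M. (1995). When won't membership queries help? *J. Comput. Syst. Sci.* 50.
- Arnborg, S., Courcelle, B., Proskurowski, A., and Seese, D. (1993). An algebraic theory of graph reduction. *J. ACM* 40.
- Barrington, D. (1989). Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. Syst. Sci.* 38.
- Beimel, A., Bergadano, F., Bshouty, N., Kushilevitz, E., and Varricchio, S. (2000). Learning functions represented as multiplicity automata. *J. ACM* 47.
- Bhargava, V., Dutta, P., Ghosh, S., and Tengse, A. (2024). The complexity of order-finding for ROABPs. Preprint.
- Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. (1987). Occam's razor. *Inform. Process. Lett.* 24.
- Bshouty, N., Hancock, T., and Hellerstein, L. (1995). Learning Boolean read-once formulas over generalized bases. *J. Comput. Syst. Sci.* 50.
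- Bshouty, N., Tamon, C., and Wilson, D. (1998). On learning width two branching programs. *Inform. Process. Lett.* 65.
- Dalmau, V. (1999). Boolean formulas are hard to learn for most gate bases. *ALT*.
- Furman, Z., Wäldchen, S., Bei, Y., and Hodgkinson, L. (2026). Benign loss landscapes can coexist with worst-case hardness. arXiv:2609.13057.
- Gavaldà, R. and Guijarro, D. (1995). Learning ordered binary decision diagrams. *ALT*.
- Kearns, M., Li, M., Pitt, L., and Valiant, L. (1987). On the learnability of Boolean formulae. *STOC*.
- Mhaskar, H., Liao, Q., and Poggio, T. (2016). Learning functions: when is deep better than shallow. CBMM Memo 045, arXiv:1603.00988.
- Nakamura, A. (2023). Query learning algorithm for ordered multi-terminal binary decision diagrams. arXiv:2303.03195.
- Raghavan, V. and Wilkins, D. (1993). Learning μ-branching programs with queries. *COLT*.
- Spira, P. (1971). On time-hardware complexity tradeoffs for Boolean functions. *Proc. 4th Hawaii Symposium on System Sciences*.

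## Appendix: Boolean formulas

*Proof of Lemma 2.* By Spira (1971), $\varphi$ has a formula of depth $O(\log 2S)$ with binary AND and OR gates and negations only at the leaves. Replace $z_i$ by $y_i$ and $\neg z_i$ by $y_i'$ to get a monotone formula $\varphi^+$. Following the standard reduction to monotone formulas (see Dalmau, 1999), put

$$M(y,y')=\bigvee_i(y_i\wedge y_i')\ \vee\ \Big(\varphi^+(y,y')\wedge\bigwedge_i(y_i\vee y_i')\Big).$$

If both members of some pair $(y_i,y_i')$ are true, then $M$ is true. Otherwise, if both members of some pair are false, then $M$ is false. In the remaining case $y'=-y$ and $M=\varphi(y)$. This proves properties 1 and 2.

The formula $M$ is monotone, of depth at most some $D=O(\log(2nS))$ depending only on $n$ and $S$. Two layers of NAND gates compute

$$(a,b,c,e)\mapsto(a\wedge b)\vee(c\wedge e).$$

The arguments $(a,b,a,b)$, $(a,a,b,b)$ and $(a,a,a,a)$ give AND, OR and the identity. So $M$ is computed by a complete NAND tree of depth $2D$ with variables at its leaves.

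To equalize the labels, add two layers at a time. Replace a leaf labelled $y$ by four leaves $(y,y,y,*)$, where $*$ is unlabelled, and replace an unlabelled leaf by four unlabelled leaves. Since $(y\wedge y)\vee(y\wedge *)=y$, the tree still computes $M$, whatever Boolean values the unlabelled leaves receive.

After $j$ rounds a fraction $(3/4)^j$ of the leaves is labelled. Let $j\ge\log_{4/3}(2n)$ and $L=2D+2j$. Then $t=2^L/(2n)$ is an integer, and at most $t$ leaves are labelled in all. Label the others so that every variable occurs exactly $t$ times. This proves property 3. $\square$

*Formulas for $\mathcal T_q$.* This is Spira's balancing argument. If $d\ge2$, some node $v$ has $d/3\le|S_v|\le2d/3$. Then

$$f=\bigvee_{\alpha\in\Sigma}\big([g_v=\alpha]\wedge f_\alpha\big),$$

where $f_\alpha$ is obtained by fixing the value at $v$ to $\alpha$. Each of these $2q$ functions belongs to $\mathcal T_q$ and has at most $2d/3$ variables. By recursion, $f$ has a formula of size $d^{O(\log q)}$.
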